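# Partial inverse minimum spanning tree problem with few changed edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected edge-weighted graph with $m$ edges and a forest $F$, the partial inverse minimum spanning tree problem (PIMST) asks for a cheapest change of weights after which some minimum spanning tree contains $F$. Unlike its min–max counterpart, PIMST is APX-hard under the weighted sum Hamming distance, even when $|F|=2$. We prove that it is fixed-parameter tractable in the number $k$ of changed edges, for arbitrary costs and capacities. With $q=\min\{k,|F|\}$, a cheapest solution among those changing at most $k$ edges can be found deterministically in $(q+1)^{O(k)}m^{O(1)}$ time, and also in $(q+1)^{O(k^3)}m\log m$ time. The first bound extends to the weighted bottleneck Hamming and Chebyshev distances. Under the weighted Manhattan distance, the capacitated problem with at most $k$ changes is W[1]-hard, but it can be approximated within $1+\varepsilon$ in $(k/\varepsilon)^{O(k)}m^{O(1)}$ time. Finally, if the weight of the optimal tree is prescribed and the number of changes is unrestricted, deciding feasibility of the capacitated problem is NP-hard even for $|F|=1$.

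**Keywords** Partial inverse problem · Minimum spanning tree · Hamming distance · Fixed-parameter algorithm · Ultrametric

## 1 Introduction

Let a combinatorial optimization problem be given by a ground set $E$, a family of feasible subsets and a weight vector $w$. Its *partial inverse problem* takes part of a feasible solution and seeks the vector $w^*$ closest to $w$ under which that part extends to an optimal solution. The problem is *capacitated* if the change of each weight is bounded. Closeness is usually measured by an $l_p$-norm, the Chebyshev distance, or a Hamming distance of sum or bottleneck type.

For min–max spanning trees, the partial inverse problem is well understood. Tayyebi and Sepasian (2020) solved it in polynomial time under the Manhattan distance. Dong et al. (2023) treated the weighted bottleneck Hamming distance, first with a prescribed value of the optimal tree and then in general, and obtained $O(m\log m)$-time algorithms. Polynomial algorithms followed for the Chebyshev distance (Dong and Li, 2027) and the weighted sum Hamming distance (Dong et al., 2026). The reason for this tractability is that one threshold and one cut certify feasibility.

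The min–max objective ignores every edge but the heaviest. If its ties are broken by the second heaviest edge, then the third, and so on, the optimal trees are exactly the minimum spanning trees. The resulting problem, PIMST, is often stated for maximum spanning trees, which is equivalent by negating the weights. It is polynomial when weights may only decrease (Cai et al., 2008), and under the bottleneck Hamming and Chebyshev distances (Li et al., 2019, 2022). Under the $l_p$-norms and the weighted sum Hamming distance it is APX-hard as soon as $|F|\ge2$ (Li et al., 2018, 2019), and Li et al. (2020) gave approximation algorithms. To our knowledge, no exact algorithm for these hard cases has been shown to avoid the $m^{O(k)}$ cost of trying all sets of $k$ changed edges.

Some special cases are familiar cut problems. One forest edge gives a cheapest $s$–$t$ cut with at most $k$ edges, which flow-augmentation finds in $2^{O(k\log k)}m^{O(1)}$ time (Kim et al., 2021). Forest edges of one fixed weight give weighted multiway cut and feedback problems, which are also fixed-parameter tractable (Kim et al., 2024). In general, however, each forest edge needs a cut in its own threshold graph, one change may serve several cuts, and the thresholds themselves may move.

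We determine the parameterized complexity of the general capacitated problem with at most $k$ changes.

- It is fixed-parameter tractable under the weighted sum Hamming distance (Theorem 4). The dependence on $k$ is single-exponential for every fixed $|F|$. For every fixed $k$, a second algorithm runs in $O(m\log m)$ time.
- It is fixed-parameter tractable under the weighted bottleneck Hamming and Chebyshev distances. Under the weighted $l_p$-norm, for a fixed positive integer $p$, it has a fixed-parameter approximation scheme (Theorem 5).
- It is W[1]-hard under the weighted Manhattan distance (Theorem 6).

We also show that prescribing the value of the optimal tree, the first step of Dong et al. (2023), makes capacitated feasibility NP-hard for minimum spanning trees when $k$ is unrestricted (Theorem 7).

Our algorithms solve a labeling problem over an ultrametric. It resembles zero extension, which Reidl and Wahlström (2018) parameterized by the number of edges whose ends get different labels. Here that number is unbounded. Nested equivalence relations also occur for equations modulo a prime power (Dabrowski et al., 2025), with a constant number of levels. Our first algorithm adapts the chain of minimum cuts used by Marx et al. (2013). The second uses an edge version of unbreakable decompositions (Cygan et al., 2021), a tool that also underlies the recent single-exponential algorithms for minimum bisection (Anand et al., 2026; Kumabe, 2026). No single such decomposition captures all our threshold graphs, so we rebuild it recursively. The main step, Lemma 5, keeps the exponent of $m$ constant throughout this recursion.

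Section 2 gives definitions and basic facts. Section 3 solves the labeling problem, and Sect. 4 applies it to PIMST. Section 5 proves the hardness results, and Sect. 6 concludes.

## 2 Preliminary

Graphs may have parallel edges but no loops. Finite input numbers are rational, and running times count arithmetic operations and comparisons.

**Definition 1** An instance of *$k$-PIMST* consists of a connected graph $G=(V,E)$, a nonempty forest $F\subseteq E$, weights $w$, costs $c>0$, bounds $l,u:E\to[0,\infty]$, and an integer $k\ge1$. A vector $w'$ is *$k$-feasible* if

1. some minimum spanning tree of $(G,w')$ contains $F$;
2. $-l(e)\le w'(e)-w(e)\le u(e)$ for every $e\in E$;
3. $w'$ differs from $w$ on at most $k$ edges.

The goal is to find a $k$-feasible vector closest to $w$, or to report that none exists.

The weighted *sum* and *bottleneck Hamming distances* are the sum and the maximum of $c(e)$ over the changed edges. The weighted *$l_p$-norm* is the $l_p$-norm of $(c(e)|w'(e)-w(e)|)_{e\in E}$. The cases $p=1$ and $p=\infty$ are the Manhattan and Chebyshev distances. Throughout, $m=|E|$ and $q=\min\{k,|F|\}$.

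Call $f\in F$ *blocked* under $w$ if its ends are joined by a path in
$$(F\setminus\{f\})\cup\{e\notin F: w(e)<w(f)\}.$$
This property does not depend on the weights of the other edges of $F$. Fix an order of $E$ in which $F$ comes first. Let $T(w)$ be the tree found by Kruskal's algorithm with ties broken by this order, and put $R(w)=F\setminus T(w)$.

**Lemma 1**

(a) *Every edge of $R(w)$ is blocked.*

(b) *The following are equivalent: some minimum spanning tree contains $F$; no edge of $F$ is blocked; $R(w)=\emptyset$.*

(c) *If $w'$ arises from $w$ by raising edges outside $F$, then $R(w')\subseteq R(w)$.*

(d) *If $w$ and $w'$ differ on $j$ edges, then $|T(w')\setminus T(w)|\le j$.*

*Proof* An edge is rejected exactly when earlier edges join its ends. The edges scanned before $f\in F$ lie in $F$ or are strictly lighter than $f$, which gives (a). Raising edges outside $F$ only shrinks this set, which gives (c).

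Let $T\supseteq F$ be a minimum spanning tree. A path blocking $f$ would cross the fundamental cut of $f$ in an edge outside $F$ and lighter than $f$, which is impossible. Together with (a), this gives (b).

For (d), suppose that only $e$ changes. Both trees contain the Kruskal tree of $G/e$, which has $|V|-2$ edges. Now use induction on $j$. □

Call $w'$ *separated* if $w'\le w$ on $F$ and $w'\ge w$ outside $F$. By Lemma 1(b), undoing increases on $F$ and decreases outside $F$ preserves $k$-feasibility. Hence it suffices to consider separated vectors. This is the known separation property of PIMST.

For vertex sets of a graph $H$, let $e(A,B)$ be the number of edges between $A$ and $B$, and put $d(S)=e(S,V(H)\setminus S)$. The *ports* of $S$ are its vertices that have a neighbor outside $S$. We use the theorem on important cuts in the following form (Marx, 2006; Chen et al., 2009; see Cygan et al., 2015, Sect. 8.2).

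**Lemma 2** *Given disjoint $A,B\subseteq V(H)$ and an integer $K$, one can list in $4^K|H|^{O(1)}$ time at most $4^K$ sets $U$, each with $A\subseteq U\subseteq V(H)\setminus B$ and $d(U)\le K$, that have the following property. If $A\subseteq S\subseteq V(H)\setminus B$, $d(S)\le K$, and every component of $H[S]$ meets $A$, then some listed $U$ satisfies $S\subseteq U$ and $d(U)\le d(S)$.*

## 3 The ultrametric labeling problem

By an *ultrametric* on a finite set $L$ we mean a symmetric function $D$ with $D(a,a)=-\infty$, $D(a,b)\in\mathbb R$ for $a\ne b$, and $D(a,z)\le\max\{D(a,b),D(b,z)\}$.

**Definition 2** An instance of the *ultrametric labeling problem* (ULP) consists of a graph $H$ with edge weights $w$, an ultrametric $(L,D)$, a set $Z\subseteq V(H)$ of *terminals* with labels $\psi:Z\to L$, and a budget $k$. Each edge $e$ has a nondecreasing cost function $\gamma_e$, with values in $[0,\infty]$, such that $\gamma_e(t)=0$ for $t\le w(e)$.

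A *labeling* is an extension $\varphi:V(H)\to L$ of $\psi$. An edge $e=xy$ costs $\gamma_e(D(\varphi(x),\varphi(y)))$, and it is *violated* if $D(\varphi(x),\varphi(y))>w(e)$. For each $j\le k$, the goal is to find a cheapest labeling with at most $j$ violated edges, if one of finite cost exists.

Put $\kappa=\max\{2,|L|\}$. We often combine solutions on disjoint vertex sets. A knapsack computation over their numbers of violated edges does this in $O((k+1)^2)$ time per set.

### 3.1 Reduced instances

An instance is *reduced* if $H$ is connected, $\psi(Z)=L$, $|L|\ge2$, and every edge is lighter than $\Delta=\max_{a,b\in L}D(a,b)$.

**Lemma 3** *In $\kappa^{O(1)}|H|$ time, an instance of ULP can be transformed into a collection of vertex-disjoint reduced instances whose solutions combine to solve it.*

*Proof* If $\psi$ uses at most one label, a constant labeling is optimal. Otherwise let $L'=\psi(Z)$. Let $\pi(a)$ be a label of $L'$ nearest to $a$, with ties broken by a fixed order. Then $\pi$ fixes $L'$, and we have the standard retraction inequality
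$$D(\pi(a),\pi(b))\le D(a,b).$$
It follows from the ultrametric inequality if both $D(a,\pi(a))$ and $D(b,\pi(b))$ are at most $D(a,b)$. If instead $D(a,\pi(a))>D(a,b)$, say, then $D(a,z)=D(b,z)$ for all $z\in L'$, so $\pi(a)=\pi(b)$.

We may therefore replace $L$ by $L'$. Delete the edges of weight at least the new $\Delta$, since they cannot be violated, and repeat on each component. A component whose $\Delta$ does not drop is reduced once its labels are restricted. An ultrametric takes fewer than $\kappa$ real values, so there are $O(\kappa)$ rounds. □

In a reduced instance, any label $a$ defines a *side partition*
$$L_0=\{b:D(a,b)<\Delta\},\qquad L_1=L\setminus L_0 .$$
Both sets are nonempty, and $D=\Delta$ on $L_0\times L_1$. Write $Z_i=\psi^{-1}(L_i)$. An edge is *crossing* under a labeling if its ends are labeled from different sides. Every labeling has a crossing edge, and every crossing edge is violated.

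### 3.2 A linear-time algorithm for fixed $k$

**Theorem 1** *For $k\ge1$, ULP can be solved in $\kappa^{O(k^3)}|H|$ time.*

*Proof* Apply Lemma 3 and consider a reduced instance. Choose a side partition that maximizes the minimum number $\mu$ of edges separating $Z_0$ from $Z_1$. Then $\mu\ge1$. If $\mu>k$ there is no solution, so $k+1$ flow augmentations per side partition suffice.

A maximum flow yields in linear time a chain $S_1\subset\dots\subset S_r$ of source sides of minimum cuts with the following property (Picard and Queyranne, 1980). Put $S_0=\emptyset$ and $S_{r+1}=V(H)$. Then the source side of every minimum cut is a union of *blocks* $S_{i+1}\setminus S_i$. Each $S_i$ has at most $\mu$ ports, and each block has at most $2\mu$.

For each block, try every labeling of its ports consistent with $\psi$, and make these ports terminals. Solve each component $Q$ of the block recursively. Use budget $k$ if separating the $L_0$-terminals of $Q$ from its $L_1$-terminals takes more than $\mu$ edges of $Q$. Otherwise use budget $k-1$. Combine the results along the chain by dynamic programming. The state for $S_i$ consists of the labels of its ports and the number of violated edges inside it.

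To prove correctness, let $\varphi$ have at most $k$ violated edges, and consider the calls that agree with $\varphi$. Budget $k-1$ suffices for $Q$ unless $Q$ contains every violated edge. In that case, suppose that at most $\mu$ edges separate the two kinds of terminals in $Q$. Use this cut inside $Q$ and the sides of $\varphi$ elsewhere. The result is a minimum $Z_0$–$Z_1$ cut whose edges all lie inside one block, a contradiction. So the call on $Q$ has budget $k$.

A call that keeps budget $k$ is on a connected graph with the same $\Delta$ and a larger $\mu$. Hence the recursion has depth $O(k^2)$. The total size of the instances grows by a factor of at most $\kappa^{2k}$ per level, and the nonrecursive work is $\kappa^{O(k)}$ per vertex and edge. □

### 3.3 Splitting an unknown cut

To improve the dependence on $k$, we divide the graph along few edges so that every piece sent to the recursion misses at least half of the crossing edges. In this subsection, $d$ always refers to the whole graph $H$.

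Let $\mathcal P$ be a partition of $C\subseteq V(H)$. For $S\subseteq C$ put
$$\operatorname{vol}(S)=\sum_{P\in\mathcal P}e(S\cap P,\,V(H)\setminus P).$$
This is a sum of nonnegative terms, one for each vertex of $S$. Call $\mathcal P$ *$K$-admissible* if it has at least two parts and every part $P$ is a singleton or has $d(P)\le K$.

**Lemma 4** *If $|C|\ge2$, one can find in $4^K|H|^{O(1)}$ time a $K$-admissible partition of $C$ such that*
$$\operatorname{vol}(S)\le2d(S)\quad\text{for all }S\subsetneq C\text{ with }d(S)\le K. \tag{1}$$

*Proof* Start with the partition into singletons. Suppose that $S$ violates (1). For each part $P$ put
$$i_P=e(S\cap P,P\setminus S),\qquad o_P=e(S\cap P,V(H)\setminus P).$$
Then $\sum_P i_P\le d(S)$, $\sum_P o_P=\operatorname{vol}(S)$, and $d(P\setminus S)=d(P)+i_P-o_P$.

Let $\mathcal P_2$ consist of the parts with $i_P>o_P$, and let $\mathcal P_1$ consist of the others. Put $S'=S\setminus\bigcup\mathcal P_2$. An edge leaving $S'$ either leaves $S$ or is counted in some $o_P$ with $P\in\mathcal P_2$. The edges counted in $i_P$ for $P\in\mathcal P_2$ leave $S$ but not $S'$. Hence
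$$d(S')\le d(S)+\sum_{P\in\mathcal P_2}(o_P-i_P)\le d(S).$$

Replace each $P\in\mathcal P_1$ by $P\setminus S$, add $S'$, and discard empty sets. All new parts are proper subsets of $C$, and the new partition is $K$-admissible. The quantity $\sum_P d(P)$ changes by
$$d(S')+\sum_{P\in\mathcal P_1}(i_P-o_P)\le d(S)+\sum_{P\in\mathcal P}(i_P-o_P)\le2d(S)-\operatorname{vol}(S)<0 .$$
So there are at most $2|E(H)|$ such steps.

It remains to find a violating set when one exists. Both $d$ and $\operatorname{vol}$ are additive over the components of $H[S]$, so we may assume that $H[S]$ is connected. Take $x\in S$ and $y\in C\setminus S$. Lemma 2 with $A=\{x\}$ and $B=(V(H)\setminus C)\cup\{y\}$ lists a set $U\supseteq S$ with $d(U)\le d(S)$, and $U$ also violates (1). We try all pairs $x,y$. □

Let $H$ be connected with $N\ge2$ vertices, and let $\lambda\ge1$ be an integer. We define *clusters* recursively, starting with $V(H)$. For a cluster $C$, let $\mathcal P(C)$ be the partition given by Lemma 4 with $K=2\lambda$. Its parts with at least two vertices are clusters, called the *children* of $C$. There are fewer than $N$ clusters, and each has $d(C)\le2\lambda$.

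A *split* of $C$ is a partition of $C$ into *pieces*. Each piece is declared *inherited* or *new*, and inherited pieces must be children of $C$. A *seam edge* is an edge that has an end in $C$ and does not lie inside one piece.

Given disjoint sets $Z_0,Z_1$, call a bipartition $(V_0,V_1)$ of $V(H)$ *anchored* if, for $i=0,1$, we have $Z_i\subseteq V_i$ and every component of $H[V_i]$ meets $Z_i$.

**Lemma 5** *In $2^{O(\lambda)}|H|^{O(1)}$ time one can compute, for each cluster $C$, a number $s_C$ and a list of at most $2^{9\lambda}$ splits such that:*

(a) *every listed split has at most $10\lambda$ seam edges;*

(b) *the new pieces of a listed split of $C$ have at most $s_C$ vertices in total, and $\sum_C s_C^2\le2N^2$;*

(c) *if $(V_0,V_1)$ is anchored and $e(V_0,V_1)=\lambda$, then every cluster has a listed split in which each new piece contains at most $\lambda/2$ edges between $V_0$ and $V_1$.*

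*Proof* Fix $C$. We first build a family $\mathcal U$, starting from $\{\emptyset\}$. For $i\in\{0,1\}$ and every set $A'$ of ports of $C$ with $e(A',V(H)\setminus C)\le\lambda$, put $A=A'\cup(Z_i\cap C)$. Let $B$ consist of $Z_{1-i}\cap C$ and the ports outside $A'$. If $B$ is nonempty and disjoint from $A$, add to $\mathcal U$ the sets given by Lemma 2 for $H[C]$, $A$, $B$ and $K=\lambda$.

Then $|\mathcal U|\le1+2\cdot16^\lambda\le2^{6\lambda}$. Every $U\in\mathcal U$ is a proper subset of $C$ with $d(U)\le2\lambda$, so $\operatorname{vol}(U)\le4\lambda$ by (1). Therefore
$$\sum_{P\in\mathcal P(C)}d(U\cap P)\le\operatorname{vol}(U)+d(U)\le6\lambda .$$
Since $H$ is connected, at most $6\lambda$ parts meet $U$.

Let $C^+$ be a largest child of $C$, or $\emptyset$ if $C$ has no child. For each $U\in\mathcal U$, let $C^\circ$ range over $\emptyset$ and the children that meet $U$. List the split with inherited pieces $C^+$ and $C^\circ$, which may coincide, and with new pieces
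$$C\setminus(U\cup C^+\cup C^\circ)\qquad\text{and}\qquad U\cap P\quad\text{for }P\in\mathcal P(C)\setminus\{C^+,C^\circ\}.$$
Empty sets are omitted. This gives at most $2^{6\lambda}(6\lambda+1)\le2^{9\lambda}$ splits.

(a) A seam edge either leaves one of $C,C^+,C^\circ,U$, or joins two parts of $\mathcal P(C)$ inside $U$. There are at most $8\lambda$ edges of the first kind and at most $\operatorname{vol}(U)/2\le2\lambda$ of the second.

(b) Put $s_C=|C\setminus C^+|$. Count the ordered pairs of vertices that lie in different parts of $\mathcal P(C)$. There are at least $|C|s_C$ of them if $C$ has a child, and exactly $|C|(|C|-1)$ otherwise. In both cases there are at least $s_C^2/2$. Each ordered pair of distinct vertices is counted for exactly one cluster, so $\sum_Cs_C^2\le2N^2$.

(c) We claim that $V_i\cap C\subseteq U$ for some $i$ and some $U\in\mathcal U$. If $C$ misses a side, take $U=\emptyset$. Otherwise choose $i$ so that at most $\lambda$ edges leave $C$ from $V_i\cap C$, and let $A'$ be the set of ports of $C$ in $V_i$. Since the bipartition is anchored, every component of $H[V_i\cap C]$ meets $A$, and every component of $H[V_{1-i}\cap C]$ meets $B$. In particular $B\ne\emptyset$, and Lemma 2 proves the claim.

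At most one child contains more than $\lambda/2$ of the edges between $V_0$ and $V_1$. If such a child exists, it meets $U$, and we take it as $C^\circ$. Otherwise take $C^\circ=\emptyset$. Each new piece $U\cap P$ then contains at most $\lambda/2$ of these edges. The remaining new piece misses $V_i$ and contains none. □

### 3.4 A better algorithm

For each cluster $C$, the algorithm keeps a table indexed by a labeling $\sigma$ of the ports of $C$ and an integer $j\le k$. An entry holds the cheapest labeling of $H[C]$ found so far that agrees with $\sigma$ and $\psi$ and has at most $j$ violated edges.

---

**Algorithm 1** ULP

**Require:** An instance of ULP with budget $k$.

**Ensure:** An optimal labeling for each $j\le k$, when one exists.

1. Apply Lemma 3. Run Steps 2–6 on each reduced instance and combine the results.
2. Fix a side partition. For each $\lambda=1,\dots,k$, compute the clusters and splits of Lemma 5, and run Steps 3–5 with empty tables.
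3. Process the clusters $C$, children first. For each listed split, let $W$ be the set of ends in $C$ of its seam edges. Run Steps 4–5 for every $\tau:W\to L$ consistent with $\psi$.
4. Solve each new piece recursively, with the labels fixed by $\psi$ and $\tau$ and with budget $k-\lceil\lambda/2\rceil$. For each inherited piece, read the entries indexed by the restriction of $\tau$ to its ports.
5. Combine the pieces, adding the costs and violations of the seam edges inside $C$. Update the table of $C$.
6. For each $j$, return the best entry of the cluster $V(H)$ over all $\lambda$.

---

**Theorem 2** *Algorithm 1 solves ULP in $\kappa^{O(k)}(|H|+\kappa)^{O(1)}$ time.*

*Proof* The set $W$ contains the ports of $C$ and of every piece. So Steps 4 and 5 are well defined, and every entry is a labeling with the recorded properties.

We prove optimality by induction on $k$. Consider a reduced instance and a value $j\le k$ for which a labeling of finite cost exists. Among the optimal labelings, choose $\varphi$ with the fewest crossing edges, say $\lambda$. Then $1\le\lambda\le j$. Put $V_i=\varphi^{-1}(L_i)$.

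The bipartition $(V_0,V_1)$ is anchored. Indeed, suppose that a component of $H[V_i]$ has no terminal, and give all its vertices one label from $L_{1-i}$. Its inner edges become unviolated. Its boundary edges previously had the largest possible label distance $\Delta$. So neither the cost nor the number of violated edges increases. The boundary is nonempty and no longer crossing, contrary to the choice of $\varphi$.

For each cluster, take the split from Lemma 5(c) and let $\tau=\varphi|_W$. At least $\lceil\lambda/2\rceil$ violated edges are not contained in any given new piece, so the recursive budget suffices for the restriction of $\varphi$. By induction from children to parents, the entry of $C$ indexed by the port labels and the violation count of $\varphi|_C$ costs no more than $\varphi|_C$. Taking $C=V(H)$ proves optimality.

For the running time, put $\Gamma=25\kappa^{58}$. We claim that a call on $N$ vertices with budget $k$ processes at most $N^2\Gamma^k$ reduced instances in total. The function $N^2$ is superadditive, so it suffices to prove this for a reduced instance, where $N\ge2$.

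By Lemma 5(a), $|W|\le20\lambda$. Hence each cluster has at most $2^{9\lambda}\kappa^{20\lambda}\le\kappa^{29\lambda}$ choices of a split and $\tau$. By Lemma 5(b) and induction on $k$, the number of reduced instances is at most
$$1+\sum_{\lambda=1}^k\kappa^{29\lambda}\sum_Cs_C^2\,\Gamma^{k-\lambda/2}
\;\le\;1+2N^2\Gamma^k\sum_{\lambda\ge1}5^{-\lambda}\;\le\;N^2\Gamma^k .$$
Each reduced instance needs $\kappa^{O(k)}(|H|+\kappa)^{O(1)}$ nonrecursive work, including Step 1 of the calls it issues. □

## 4 PIMST with at most $k$ changed edges

We treat all distances through one formulation. Each edge has a nondecreasing function $g_e:[0,\infty)\to[0,\infty)$ with $g_e(0)=0$, and a vector $w'$ costs $\sum_eg_e(|w'(e)-w(e)|)$. Each $f\in F$ has a list $\Lambda(f)\subseteq[w(f)-l(f),w(f))$ of at most $b$ real values, where $b\ge1$. The *list version* asks for a cheapest separated $k$-feasible vector with $w'(f)\in\Lambda(f)\cup\{w(f)\}$ for all $f\in F$.

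### 4.1 Fixed weights on the forest

**Lemma 6** *Let $v$ agree with $w$ outside $F$, and put $r=|R(v)|$. A cheapest way to put $F$ into a minimum spanning tree by raising at most $k'$ edges outside $F$, within their bounds, can be found by solving at most $(r+1)^{2r}$ instances of ULP with $r+1$ labels and budget $k'$.*

*Proof* If $r=0$, nothing needs to change. Otherwise write $R=R(v)$. Obtain $G'$ by contracting $F\setminus R$ and deleting loops. Then $R$ is a forest of $G'$.

Let $v'$ arise from $v$ by raising edges outside $F$. By Lemma 1(a)–(c), a minimum spanning tree of $(G,v')$ contains $F$ exactly when no edge of $R$ is blocked. An edge of $R$ is blocked in $(G,F)$ exactly when it is blocked in $(G',R)$. So we may work with $G'$ and $R$.

Let $Z$ be the set of ends of $R$ in $G'$, and let $L=\{0,\dots,r\}$. Try every $\psi:Z\to L$ under which the images of the edges of $R$ form a spanning tree on $L$. For $a\ne a'$, let $D(a,a')$ be the largest $v$-weight on the $a$–$a'$ path of this tree. This defines an ultrametric. Take $H=G'-R$ and
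$$\gamma_e(t)=\begin{cases}0,&t\le w(e),\\ g_e(t-w(e)),&w(e)<t\le w(e)+u(e),\\ \infty,&\text{otherwise.}\end{cases}$$

Given a labeling $\varphi$ of finite cost, raise each violated edge $xy$ to $D(\varphi(x),\varphi(y))$. The cost is that of $\varphi$. Removing $f\in R$ from the tree on $L$ divides the labels into two sets, and hence defines a cut of $G'$. This cut contains $f$ and no other edge of $R$, and all its edges now weigh at least $v(f)$. So $f$ is not blocked.

Conversely, let $v'$ be a solution, and let $T\supseteq R$ be a minimum spanning tree of $(G',v')$. Number the $r+1$ components of $T-R$, and label each vertex by its component. The restriction of this labeling $\varphi$ to $Z$ is one of the maps tried. By the cycle property, $v'(xy)\ge D(\varphi(x),\varphi(y))$ for every edge $xy$ of $H$. So every violated edge is changed in $v'$, and $\varphi$ costs no more than these changes. □

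### 4.2 Algorithm for the weighted sum Hamming distance

Lowering a forest edge can push another forest edge out of the Kruskal tree. Nevertheless, it is enough to branch on the edges that are currently rejected.

---

**Algorithm 2** Search$(v,Y)$, started with $v=w$ and $Y=\emptyset$

**Require:** A set $Y\subseteq F$ of lowered edges and the current weights $v$.

**Ensure:** The cheapest vector recorded over all calls solves the list version.

1. If $|R(v)|>k-|Y|$, return.
2. Apply Lemma 6 with $k'=k-|Y|$, and record the resulting vector, if any.
3. For every $f\in R(v)\setminus Y$ and $t\in\Lambda(f)$, call Search with $v(f)$ replaced by $t$ and with $Y\cup\{f\}$.

---

**Theorem 3** *Algorithm 2 solves the list version using $(b(q+1))^{O(k)}$ runs of Kruskal's algorithm and instances of ULP. Each instance has a graph of size $O(m)$, at most $q+1$ labels, and budget at most $k$.*

*Proof* A call that passes Step 1 has $|R(v)|\le q$, and the depth is at most $k$. So there are at most $(qb+1)^k$ calls, and Lemma 6 gives the stated counts. Every recorded vector is feasible for the list version.

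Let $w^*$ be optimal. Among the calls in which $v$ agrees with $w^*$ on $Y$, take one with $Y$ largest. The vectors $v$ and $w^*$ differ on at most $k-|Y|$ edges, and $F\subseteq T(w^*)$. By Lemma 1(d), this call passes Step 1. The choice of $Y$ then implies that $w^*(f)=v(f)$ for every $f\in R(v)$.

Let $v'$ equal $v$ on $F$ and $w^*$ outside $F$. By Lemma 1(c), any $f\in R(v')$ lies in $R(v)$, so $v'(f)=w^*(f)$. Such an $f$ is blocked under $v'$, and therefore under $w^*$, which is impossible. Hence $R(v')=\emptyset$. The vector $v'$ raises at most $k-|Y|$ edges and costs no more than $w^*$. So Step 2 of this call records an optimal vector. □

**Theorem 4** *Under the weighted sum Hamming distance, with arbitrary costs and capacities, $k$-PIMST can be solved deterministically in $(q+1)^{O(k)}m^{O(1)}$ time, and also in $(q+1)^{O(k^3)}m\log m$ time.*

*Proof* Put $g_e(x)=c(e)$ for $x>0$, and let
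$$t_f=\max\{w(f)-l(f),\ \min_{e\in E}w(e)\}.$$
Take $\Lambda(f)=\{t_f\}$ if $t_f<w(f)$, and $\Lambda(f)=\emptyset$ otherwise.

In a separated $k$-feasible vector, any lowered edge $f$ may be given weight $t_f$. Either this does not increase its weight, or $t_f=\min_ew(e)$ and no edge outside $F$ is lighter. In both cases $f$ stays unblocked. So the list version with $b=1$ has the same optimum. Now apply Theorem 3 together with Theorem 2 or Theorem 1. □

**Remark 1** For a feasible instance with positive integer costs, run the algorithm for $k=1,2,\dots$ until it returns a solution of cost at most $k$. This solves PIMST with no restriction on the number of changes in $(\min\{\mathrm{OPT},|F|\}+1)^{O(\mathrm{OPT})}m^{O(1)}$ time. With unit costs and no capacities, $\mathrm{OPT}\le|F|$, so that case is fixed-parameter tractable in $|F|$ alone.

### 4.3 Other distances

**Theorem 5** *Let $p$ be a fixed positive integer.*

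(a) *Under the weighted bottleneck Hamming and Chebyshev distances, $k$-PIMST can be solved in $(q+1)^{O(k)}m^{O(1)}$ time.*

(b) *The same holds under the weighted $l_p$-norm if $l(f)=0$ for all $f\in F$.*

(c) *Under the weighted $l_p$-norm with arbitrary bounds, and for $0<\varepsilon\le1/2$, a $k$-feasible vector within a factor $1+\varepsilon$ of the best one can be found in $(k/\varepsilon)^{O(k)}m^{O(1)}$ time, if one exists.*

*Proof* (a) Requiring distance at most $\delta$ only tightens the bounds, and Theorem 4 then tests whether a $k$-feasible vector exists. For the bottleneck Hamming distance, the optimum lies in $\{0\}\cup c(E)$.

For the Chebyshev distance, the tightened bounds are $l_\delta=\min\{l,\delta/c\}$ and $u_\delta=\min\{u,\delta/c\}$. The changed edges of a separated vector may be moved all the way to these bounds. So feasibility depends only on which of the inequalities
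$$w(f)-x\,l_\delta(f)\le w(e)+y\,u_\delta(e)\qquad(f\in F,\ e\notin F,\ x,y\in\{0,1\})$$
hold. Each holds either never or on a closed half-line of values $\delta\ge0$. It suffices to test $0$ and the $O(m^2)$ left endpoints.

(b) Use Theorems 2 and 3 with empty lists and $g_e(x)=(c(e)x)^p$.

(c) Let $\delta$ be the Chebyshev optimum from (a), and assume $\delta>0$. The $l_p$-optimum lies between $\delta$ and $k\delta$. Put $\eta_f=\varepsilon\delta/(kc(f))$ and $b=\lceil k^2/\varepsilon\rceil$. Take $g_e$ as in (b), and
$$\Lambda(f)=\{w(f)-\min\{i\eta_f,l(f)\}:1\le i\le b\}\setminus\{w(f)\}.$$
A separated optimal vector lowers each $f$ by at most $k\delta/c(f)\le b\eta_f$. Round each lowered weight down to the next listed value. This preserves $k$-feasibility. By the triangle inequality, it adds at most $k\cdot\varepsilon\delta/k=\varepsilon\delta$ to the distance. Apply Theorems 2 and 3. □

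## 5 Hardness results

### 5.1 The weighted Manhattan distance

The approximation in Theorem 5(c) cannot be made exact for $p=1$ unless FPT = W[1].

**Theorem 6** *Capacitated $k$-PIMST under the weighted Manhattan distance is W[1]-hard with parameter $k$, even with polynomially bounded integer data.*

*Proof* We reduce from Multicolored Clique, which is W[1]-hard (see Cygan et al., 2015). Its input has $h\ge2$ vertex classes, each identified with $\{1,\dots,N\}$, and we seek a clique with one vertex from each class. We may assume that every two classes are joined by an edge.

Create vertices $a_0,\dots,a_h$, and let $F$ consist of the edges $f_i=a_0a_i$ for $1\le i\le h$. Set
$$w(f_i)=iN+N+1,\qquad l(f_i)=N,\qquad u(f_i)=0,\qquad c(f_i)=2(i-1)+2(h-1).$$
The new weight of $f_i$ is thus $iN+t_i$ with $1\le t_i\le N+1$.

For $1\le i<j\le h$, list the edges between classes $i$ and $j$ as $(x_1,y_1),\dots,(x_M,y_M)$ with $x_1\ge\dots\ge x_M$. Add two paths with new inner vertices, called *rails*:
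$$a_0=z_1,z_2,\dots,z_{M+1}=a_j\qquad\text{and}\qquad a_i=z'_1,z'_2,\dots,z'_{M+1}=a_j .$$
The $s$-th edge of each rail has weight $-x_s-y_s$. It cannot be lowered, and it can be raised up to weight $jN+y_s$. For $s\le M$, add a *rung* $z_sz'_s$ of fixed weight $iN+x_s$. All these edges have cost 1. Put
$$k=h^2,\qquad K=(N+1)\sum_ic(f_i)+2N\sum_{i<j}j .$$

Consider a $k$-feasible vector. Since $f_j$ is not blocked, each rail of a pair $(i,j)$ has an edge raised to at least $jN+t_j$. This forces $f_j$ to be lowered for $j\ge2$. The first rung of the pair $(1,2)$ forces $f_1$ to be lowered. There are $h(h-1)$ rails, so exactly one edge changes on each.

The two changed edges of a pair have the same index $s$. Otherwise the rung with the larger of the two indices, together with unchanged rail edges and possibly $f_i$, would block $f_j$. The upper bounds give $t_j\le y_s$. The path through rung $s$ must not block $f_i$, so $t_i\le x_s$. Writing $(x_{ij},y_{ij})$ for this $(x_s,y_s)$, the cost is at least
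$$\sum_ic(f_i)(N+1-t_i)+2\sum_{i<j}(jN+t_j+x_{ij}+y_{ij})
=K+2\sum_{i<j}\big[(x_{ij}-t_i)+(y_{ij}-t_j)\big].$$
If the cost is at most $K$, then $(t_i,t_j)=(x_{ij},y_{ij})$ for all $i<j$. So $t_1,\dots,t_h$ is a clique.

Conversely, let $t_1,\dots,t_h$ be a clique. Lower $f_i$ to $iN+t_i$. For each pair, raise the two rail edges with $(x_s,y_s)=(t_i,t_j)$ to $jN+t_j$. This changes $k$ edges at cost $K$.

The unchanged rail edges, which are negative, form a spanning tree together with $F$. We check the fundamental cycles of the other edges of a pair $(i,j)$.

- For a raised edge, the heaviest tree edge on the cycle is $f_j$, which has the same weight.
- For a rung of index at most $s$, it is $f_i$, which is no heavier than the rung.
- For a later rung, all tree edges on the cycle are negative.

Hence this tree is minimum. □

### 5.2 PIMST with value of optimal tree constraint

Under the weighted bottleneck Hamming distance, prescribing a forest is polynomial for minimum spanning trees (Li et al., 2019). For min–max spanning trees it remains polynomial when the value of the optimal tree is also prescribed (Dong et al., 2023). The next result shows that this does not carry over to minimum spanning trees, whatever distance is used.

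**Theorem 7** *It is NP-hard to decide whether some vector $w'$ with $w-l\le w'\le w+u$ has a minimum spanning tree that contains $F$ and has a prescribed total weight. This holds even if $|F|=1$ and all allowed weights lie in $[0,2]$.*

*Proof* Given a connected graph $H$ and disjoint nonempty vertex sets $Z_1,Z_2$, it is NP-complete to decide whether $V(H)$ can be partitioned into two connected sets containing $Z_1$ and $Z_2$, respectively (van 't Hof et al., 2009).

Give every edge of $H$ weight 2 and allowed range $[0,2]$. On each $Z_i$, add a spanning star of new edges of fixed weight 1. Add an edge $f$ of fixed weight 2 between $Z_1$ and $Z_2$. Take $F=\{f\}$ and prescribe the value 2.

If the partition exists, lower the edges of a spanning tree of each part of $H$ to 0. Every edge between the parts has weight 2, so these trees and $f$ form a minimum spanning tree of weight 2.

Conversely, let $T\ni f$ be a minimum spanning tree of weight 2. All its other edges have weight 0, so they belong to $H$. No edge of weight 1 joins the two components of $T-f$. Hence each $Z_i$ lies in one component, and $f$ shows that these components are different. They form the required partition. □

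## 6 Conclusion

We have shown that PIMST is fixed-parameter tractable in the number of changed edges under both weighted Hamming distances and the weighted Chebyshev distance, with arbitrary capacities. Under the weighted Manhattan distance, the capacitated problem is W[1]-hard but has a fixed-parameter approximation scheme. Our bound $(q+1)^{O(k)}m^{O(1)}$ is single-exponential only when $|F|$ is bounded. We do not know whether $2^{O(k)}m^{O(1)}$ time is possible for arbitrary forests.
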